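# A NECESSARY AND SUFFICIENT CONDITION FOR ASYMPTOTIC EQUIVALENCE OF GAUSSIAN REGRESSION AND WHITE NOISE OVER HILBERT BALLS, WITH APPLICATION TO FUNCTIONAL ANOVA MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with standard normal errors and a random design of known distribution is compared, in Le Cam's sense, with the corresponding white noise model. A necessary and sufficient condition for asymptotic equivalence is obtained for every fixed Hilbert ball of regression functions and every fixed design distribution. It requires the empirical Gram matrix to converge in Frobenius norm on each linear space whose noise fits inside the ball. The theory is applied to functional ANOVA models with $M$ components of Sobolev smoothness $p$ and order at most $d$, a fixed fraction of them of order $d$. Under a norm equivalence condition on the design, equivalence holds if and only if $M=o(n^{(2p-d)/(4p+2d)})$. For a fixed model this means $p>d/2$, whatever the number $L$ of predictors. In contrast, the single-index model with uniform design is not equivalent to white noise when $p<L/2$. Finally, for a fixed ANOVA model with $p>d/2$ and an unknown design density lying between known positive bounds, an explicit reduction to white noise, with a constant loss in noise level, makes nonlinear wavelet thresholding available.

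*Key words and phrases.* ANOVA, curse of dimensionality, Le Cam distance, least squares, random design, reproducing kernel, wavelets, white noise.

## 1. Introduction

Let $X$ be a predictor with distribution $P$ on a standard Borel space $\mathscr X$, and let $Y=\mu(X)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$. The regression function $\mu$ ranges over a set $\Theta\subset L_2(P)$. Except in Section 6, $P$ is known.

Let $\mathscr R_n$ be the experiment of observing $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Let $\mathscr W_n$ be the white noise experiment of observing
$$Z(g)=\langle\mu,g\rangle+n^{-1/2}W(g),\qquad g\in L_2(P),$$
where $W$ is a centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$. The deficiency of an experiment $(P_\mu)$ relative to an experiment $(Q_\mu)$ is
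$$\inf_K\sup_{\mu\in\Theta}\mathrm{TV}(KP_\mu,Q_\mu),\tag{1}$$
where $K$ ranges over Markov kernels and TV is the largest difference between the probabilities of an event. Let $\Delta_n$ be the larger of the two deficiencies between $\mathscr R_n$ and $\mathscr W_n$. The experiments are *asymptotically equivalent* if $\Delta_n\to0$. Every procedure in one then has a counterpart in the other with the same asymptotic risk, for all bounded losses.

Our motivation comes from the functional ANOVA model, in which $\mu$ is a sum of functions of at most $d$ of the $L$ predictors. Stone (1994) showed that this structure gives the $d$-dimensional rate of convergence. Huang (1998) derived that fact from a theorem about least squares on an arbitrary linear space, under the condition $A_n^2N_n/n\to0$. Here $N_n$ is the dimension of the space and $A_n$ is the largest ratio of the supremum norm to the $L_2(P)$ norm on it. He asked whether estimates other than projections behave as well, and he singled out nonlinear wavelet thresholding. Asking this about all procedures at once leads to three questions.

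1. For which $\Theta$ and $P$ does $\Delta_n\to0$?
2. Without structure, equivalence requires smoothness greater than $L/2$. Does the ANOVA structure lower this threshold, and how many components may the model have?
3. Does every model with a low-dimensional rate of convergence have a lower threshold?

The main purpose of this paper is to answer the first question completely for linear spaces and for Hilbert balls. Neither the design nor the eigenfunctions of the ball need be regular. For linear spaces with $A_n^2\asymp N_n$, the answer turns out to be exactly Huang's condition. For a Hilbert ball, the only obstructions to equivalence are the linear models that fit inside it at the noise level. This yields a sharp answer to the second question, including the case of a growing number of components. The answer to the third question is no.

Asymptotic equivalence of regression and white noise was discovered by Brown and Low (1996), and Brown and Zhang (1998) showed that it fails at smoothness $1/2$. Brown, Cai, Low and Zhang (2002) treated univariate random designs. Reiß (2008) treated multivariate periodic Sobolev classes, Meister (2011) functional linear regression and Kroll (2025) regressors on a sphere. Closest to our application is the work of Jirak, Meister and Rohde (2026), who give sufficient conditions for equivalence in additive models with a moderately growing number of components. These results concern particular families of classes and designs. We know of no earlier condition that is necessary and sufficient for all Hilbert balls.

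Our proof of sufficiency follows Reiß in comparing the sampling operator with an isometry. We build the isometry separately for each prior distribution, from its principal components, and so need no well-behaved basis. The proof of necessity rests on a one-sided inequality for random matrices: the positive eigenvalues of a centered Poisson sum of positive rank-one matrices always carry a fixed share of its variance.

Section 2 states the general results and Section 3 applies them. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 treats unknown design densities and wavelet thresholding. Two matrix lemmas are proved in Section 7.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_\infty$ the essential supremum. A symmetric matrix $S$ has positive and negative parts with $S=S_+-S_-$, and $\preceq$ is the semidefinite order. The vector $\zeta$ is standard normal. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

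## 2. A general theorem on asymptotic equivalence

### 2.1. Two constants

Let $G\subset L_2(P)$ be a linear space of dimension $N<\infty$, with orthonormal basis $\phi=(\phi_1,\dots,\phi_N)^T$. Set
$$\kappa(x)=|\phi(x)|^2,\qquad \Gamma=\frac1n\sum_{i=1}^n\phi(X_i)\phi(X_i)^T.$$
Then $E\kappa=N$ and $\|\kappa\|_\infty=A^2$, where $A=\sup_{g\in G}\|g\|_\infty/\|g\|$. The first constant is
$$\gamma_n(G)=\frac1nE\big[(\kappa\wedge2n)^2\big]+\|D_n\|_F^2,\qquad D_n=E\big[\phi\phi^T;\ \kappa>2n\big].$$
It does not depend on the basis. The first term measures the fluctuation of $\Gamma$. The second measures the information located at points of very high leverage. We have
$$\frac14\Big(1\wedge\frac{N^2}n\Big)\le\gamma_n(G)\le\frac{2E\kappa^2}{n}\le\frac{2A^2N}n.\tag{2}$$
Indeed, $0\preceq D_n\preceq I$ gives $\|D_n\|_F^2\le\operatorname{tr}D_n\le E\kappa^2/(2n)$. If $\gamma_n(G)\le1/4$, then $\operatorname{tr}D_n\le N^{1/2}\|D_n\|_F\le N/2$, so $E(\kappa\wedge2n)\ge N/2$.

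Now let $\|\cdot\|_*$ be a seminorm on a linear subspace $H_*$ of $L_2(P)$. We call $\Theta=\{\mu\in H_*:\|\mu\|_*\le1\}$ a *ball*. It is a *Hilbert ball* if $\|\cdot\|_*^2$ is a quadratic form. For $G\subset H_*$, the second constant is
$$T(G)=E\Big\|\sum_j\zeta_j\phi_j\Big\|_*^2 .$$
For a Hilbert ball, $T(G)=\sum_j\|\phi_j\|_*^2$. By Jensen's inequality, $T$ increases with $G$. The condition $T(G)\le n$ says that the projection of the noise $n^{-1/2}W$ onto $G$ lies in $\Theta$ in mean square. Set
$$\omega_n=\sup\{\gamma_n(G):\ G\subset H_*,\ \dim G<\infty,\ T(G)\le n\}.$$

### 2.2. The general results

**THEOREM 1.** *Let $\Theta=G$ be a finite-dimensional linear space, where $G$ and $P$ may vary with $n$. The following are equivalent:*

(i) $\Delta_n\to0$;

(ii) $\gamma_n(G)\to0$;

(iii) $\|\Gamma-I\|_F\to0$ *in probability.*

**THEOREM 2.** *Let $\Theta$ be a ball.*

(i) (*necessity*) *If $\Delta_n\to0$, then $\omega_n\to0$. Here $\Theta$ and $P$ may vary with $n$.*

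(ii) (*sufficiency*) *If $\Theta$ is a Hilbert ball, then $\Delta_n\le37\sup_{m\ge n}\omega_m^{1/2}$ for every $n$.*

*Consequently, for a fixed Hilbert ball and a fixed design distribution, regression and white noise are asymptotically equivalent if and only if $\omega_n\to0$.*

REMARK. When $A^2\asymp N$, as for trigonometric polynomials or splines with quasi-uniform knots under a density bounded away from zero and infinity, (2) shows that the conditions of Theorem 1 are equivalent to $A^2N/n\to0$. For rates of convergence alone, this can be weakened to $A^2(\log n)/n\to0$ [see Cohen, Davenport and Leviatan (2013)]. For equivalence it cannot be weakened.

### 2.3. Checking the condition

**COROLLARY 1.** *Let $\Theta$ be a Hilbert ball with $\|g\|_\infty^2\le\epsilon\|g\|_*^2+b\|g\|^2$ for $g\in H_*$. Then $\Delta_n\le37(4\epsilon+2b^2/n)^{1/2}$. In particular, for fixed $P$, equivalence holds over every fixed Hilbert ball that is relatively compact in $L_\infty(P)$.*

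PROOF. Given $G\subset H_*$, put $k_x=\sum_j\phi_j(x)\phi_j$. Then $k_x(x)=\|k_x\|^2=\kappa(x)$ and $E\|k_X\|_*^2=T(G)$. For almost every $x$,
$$\kappa(x)^2\le\epsilon\|k_x\|_*^2+b\kappa(x)\le\epsilon\|k_x\|_*^2+\tfrac12b^2+\tfrac12\kappa(x)^2.$$
Thus $E\kappa^2\le2\epsilon T(G)+b^2$, and (2) gives $\omega_m\le4\epsilon+2b^2/m$.

Under compactness, every $\epsilon>0$ admits some $b$. Otherwise there are $g_k$ with $\|g_k\|_\infty=1$, $\|g_k\|_*^2\le1/\epsilon$ and $\|g_k\|\to0$, and no subsequence of these converges in $L_\infty(P)$. □

The corollary covers balls of the reproducing kernel Hilbert space of any continuous kernel on a compact metric space, under any design. (Functions that agree $P$-almost everywhere are identified, and the quotient norm is used.) Smoothing spline ANOVA spaces are examples.

**COROLLARY 2.** *Fix $P$ and $\Theta=\{\sum_j\theta_j\psi_j:\sum_ja_j\theta_j^2\le1\}$, where the $\psi_j$ are orthonormal and $0\le a_j\uparrow\infty$. Let $N(t)$ and $A(t)$ be the constants $N$ and $A$ of the space $G_t=\operatorname{span}\{\psi_j:a_j\le t\}$. Then, as $t\to\infty$, $N(t)=o(t)$ is necessary for equivalence and $A(t)^2=o(t)$ is sufficient.*

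PROOF. Since $T(G_t)\le tN(t)$, necessity follows from (2) with $n=\lceil tN(t)\rceil$.

For sufficiency we use an argument of Rumin (2011). Let $\Pi_t$ be the orthogonal projection onto $G_t$. For any $G\subset H_*$, Bessel's inequality gives $\sum_j(\Pi_t\phi_j)^2\le A(t)^2$. Hence
$$T(G)=\int_0^\infty\sum_j\|\phi_j-\Pi_t\phi_j\|^2\,dt\ge E\int_0^\infty\big(\kappa^{1/2}-A(t)\big)_+^2\,dt.$$
Given $\epsilon>0$, choose $b$ with $A(t)^2\le\epsilon t+b$ for all $t$. If $\kappa\ge8b$ and $t\le\kappa/(8\epsilon)$, the integrand is at least $\kappa/4$. Therefore $E\kappa^2\le64b^2+32\epsilon T(G)$, and $\limsup_n\omega_n\le64\epsilon$. □

REMARKS. (i) For a uniformly bounded basis, equivalence holds if and only if $a_j/j\to\infty$. The cosine basis with $a_j=j\log(j+1)$ shows that the ball may contain unbounded functions.

(ii) Fast decay of the eigenvalues $1/a_j$ is not enough, even for a bounded kernel. Let $P\{j\}=2^{-j}$ on the positive integers and let $\Theta$ be the unit ball of $\ell_2$, so that $a_j=2^j$. For $n=2^j$, the span $G$ of the indicator of $\{j\}$ has $T(G)=n$ and $\gamma_n(G)=1$.

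## 3. Functional ANOVA models

### 3.1. Model space

Let $\mathscr X=[0,1]^L$. Let $\mathscr S$ be a collection of $M$ subsets of $\{1,\dots,L\}$, closed under taking subsets, whose largest members have $d\ge1$ elements. Let $H$ consist of the sums $h=\sum_{s\in\mathscr S}h_s$, where $h_s$ is square-integrable, depends only on $(x_l)_{l\in s}$, and satisfies $\int h_s\,dx_l=0$ for $l\in s$. The components are orthogonal for Lebesgue measure. With $W^p$ denoting the $L_2$ Sobolev space of order $p>0$ on $[0,1]^s$, set
$$\Theta=\{\mu\in H:\ \|\mu_s\|_{W^p}\le B\text{ for }s\in\mathscr S\}.\tag{3}$$
The numbers $p$, $d$ and $B>0$ are fixed, while $L$, $\mathscr S$ and $P$ may vary with $n$.

CONDITION 1. The distribution $P$ is absolutely continuous, and $c\int h^2\le\|h\|^2\le C\int h^2$ for $h\in H$. At least $cM$ members of $\mathscr S$ have $d$ elements.

For a fixed model, this holds whenever the design density is bounded away from zero and infinity.

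### 3.2. The threshold for equivalence

**THEOREM 3.** *Under Condition 1, asymptotic equivalence over* (3) *holds if and only if*
$$Mn^{-(2p-d)/(4p+2d)}\to0.\tag{4}$$
*When $p>d/2$, $\Delta_n$ is at most a constant times the left side of* (4). *In particular, a fixed model is asymptotically equivalent to white noise if and only if $p>d/2$.*

PROOF. Let $p>d/2$. The set (3) lies in the Hilbert ball defined by $\|h\|_*^2=(MB^2)^{-1}\sum_s\|h_s\|_{W^p}^2$. For $J\ge1$, the Gagliardo–Nirenberg inequality in at most $d$ variables gives
$$\|h_s\|_\infty^2\le C\Big(J^d\int h_s^2+J^{d-2p}\|h_s\|_{W^p}^2\Big).$$
Consequently,
$$\|h\|_\infty^2\le M\sum_s\|h_s\|_\infty^2\le CMJ^d\|h\|^2+CM^2J^{d-2p}\|h\|_*^2.$$
Corollary 1 with $J=n^{1/(2p+d)}$ gives the stated bound. Since (4) implies $p>d/2$, sufficiency follows.

For the converse, let $p>0$ and regard (3) as the ball of the norm $\max_s\|h_s\|_{W^p}/B$. Choose $M'=\lceil cM\rceil\wedge n$ members $s$ of size $d$. Let $G$ be spanned by the corresponding products
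$$\prod_{l\in s}\sqrt2\cos(2\pi k_lx_l),\qquad 1\le k_l\le J.$$
These are orthonormal for Lebesgue measure, and $\|h_s\|_{W^p}^2\le CJ^{2p}\int h_s^2$ for $h\in G$. By Condition 1, the coefficients of $\sum_j\zeta_j\phi_j$ in this basis have covariance at most $CI$. Hence $T(G)$ is at most $CJ^{2p}$ times the expected maximum of $M'$ chi-square variables with $J^d$ degrees of freedom. Thus
$$T(G)\le CJ^{2p}(J^d+\log n).$$
For $J=\lfloor c'n^{1/(2p+d)}\rfloor$ with $c'$ small, this is at most $n$ when $n$ is large. If $\Delta_n\to0$, Theorem 2(i) and (2) give $M'J^d=o(n^{1/2})$, which implies (4). □

REMARKS. (i) For a fixed model with $p>d/2$, the components are continuous, and Corollary 1 gives equivalence for every fixed design distribution. This includes singular designs, under which the components need not be identifiable.

(ii) By inclusion, sufficiency for a fixed model extends to components of Hölder smoothness greater than $d/2$.

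(iii) For the additive model, (4) reads $L=o(n^{(2p-1)/(4p+2)})$.

### 3.3. Comparison with the single-index model

The single-index model has the same univariate minimax rate as the additive model [Gaïffas and Lecué (2007)]. Its threshold for equivalence is nevertheless that of the saturated model.

**THEOREM 4.** *Let $P$ be uniform on $[0,1]^L$ with $L$ fixed. Let $\Theta$ consist of the functions $g(a^Tx)$, where $|a|=1$ and $g$ has Hölder norm of order $p$ at most $B$. Then $\Delta_n\to0$ if $p>L/2$, and $\liminf_n\Delta_n>0$ if $p<L/2$.*

PROOF. If $p>L/2$, then $\Theta$ lies in a Sobolev ball of order greater than $L/2$, and Corollary 1 applies.

Let $p<L/2$. Consider the orthonormal functions $\phi_k(x)=\sqrt2\cos(2\pi k^Tx)$ for $k\in\{1,\dots,J\}^L$, where $J=\lfloor cn^{1/(2p)}\rfloor$. If $c$ is small, $\Theta$ contains $0$ and every $\mu_k=n^{-1/2}\phi_k$.

Let $\tilde X_i$ be $X_i$ rounded to a grid of mesh $1/(nJ)$, and let $U=(\tilde X_i,\operatorname{sign}Y_i)_{i\le n}$. This statistic takes at most $\exp(Cn\log n)$ values. Uniformly in $k$, the sum $n^{-1/2}\sum_i\operatorname{sign}(Y_i)\phi_k(\tilde X_i)$ is asymptotically $N(0,1)$ under $0$ and $N(\sqrt{2/\pi},1)$ under $\mu_k$, by the Berry–Esseen theorem. For large $n$, the laws of $U$ under $0$ and $\mu_k$ are therefore at distance at least some $c_0>0$ for every $k$.

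Now apply any kernel from $\mathscr W_n$ to the regression sample space, and let $U'$ be the same statistic computed from its output. In $\mathscr W_n$, the likelihood ratio of $\mu_k$ to $0$ is $1+\eta_k$. Under $0$, the $\eta_k$ are independent and centered, with variance $e-1$. The distance between the two laws of $U'$ equals $E_0[\eta_k;U'\in C_k]$ for some set $C_k$. By symmetrization and the maximal inequality for Rademacher sums,
$$\sum_kE_0[\eta_k;U'\in C_k]\le E_0\max_u\sum_k\eta_k1\{u\in C_k\}\le C(J^Ln\log n)^{1/2}.$$
Since $n\log n=o(J^L)$, the smallest of these distances tends to zero, uniformly in the kernel. The triangle inequality gives $c_0\le2\Delta_n+o(1)$. □

The boundary case $p=L/2$ is not settled here.

## 4. Proof of sufficiency

We begin with two elementary lemmas.

**LEMMA 1.** *For $m\ge n$ there is an event $\Omega$, determined by the design, such that*
$$\Pr(\Omega^c)\le\frac n{4m}\gamma_m(G),\qquad E\big[\|\Gamma-I\|_F^2;\ \Omega\big]\le\frac mn\gamma_m(G).$$

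PROOF. Let $\Omega=\{\max_i\kappa(X_i)\le2m\}$. Markov's inequality gives the first bound. On $\Omega$, $\Gamma$ equals the sample mean of $\phi\phi^T1\{\kappa\le2m\}$. That mean has expectation $I-D_m$ and total variance at most $n^{-1}E[\kappa^2;\kappa\le2m]$. □

**LEMMA 2.** *For a matrix $\Phi$ with $N$ columns, the Le Cam distance between the experiments $N(\Phi\theta,I)$ and $N(\theta,I)$, $\theta\in\mathbb R^N$, is at most $2\|\Phi^T\Phi-I\|_F$.*

PROOF. We may assume that $\|\Phi^T\Phi-I\|_F\le1/2$. The least-squares estimate is then sufficient and has law $N(\theta,(\Phi^T\Phi)^{-1})$. If $\lambda_j$ are the eigenvalues of $\Phi^T\Phi$, the Kullback–Leibler divergence of $N(\theta,I)$ from this law is
$$\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)\le\tfrac12\sum_j(\lambda_j-1)^2.$$
Apply Pinsker's inequality. □

Write $\mu\in G$ as $\mu=n^{-1/2}\sum_j\theta_j\phi_j$. By sufficiency, $\mathscr W_n$ reduces to $N(\theta,I)$. Given the design, $\mathscr R_n$ is $N(\Phi\theta,I)$, where $\Phi_{ij}=n^{-1/2}\phi_j(X_i)$ and $\Phi^T\Phi=\Gamma$.

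Conditional bounds on the distance may be averaged over the design. Starting from $\mathscr R_n$, we use the kernel for the observed design. Starting from $\mathscr W_n$, we first draw a design from $P^n$. All the matrices below can be chosen as Borel functions of the design. Lemmas 1 and 2 therefore prove (ii) ⇒ (iii) ⇒ (i) in Theorem 1.

For a ball, one isometry must serve a whole chain of spaces, on most of which $\Gamma$ may be far from $I$ or singular. The next lemma is proved in Section 7.

**LEMMA 3.** *Let $G_0\subset G_1\subset\cdots$ be subspaces of a Euclidean space $G$, eventually equal to $G$. Let $\Phi$ map $G$ linearly into a Euclidean space of dimension at least $\dim G$. Write $\Phi_l$ for its restriction to $G_l$, and set $d_l=\|\Phi_l^T\Phi_l-I\|_F$. There is an isometry $U$ on $G$ such that the numbers $e_l=\|(\Phi-U)|_{G_l}\|_F$ satisfy*
$$e_0\le d_0,\qquad\sum_{l\ge0}16^{-l}e_l^2\le36\sum_{l\ge0}16^{-l}d_l^2.$$

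PROOF OF THEOREM 2(ii). Put $\bar\omega=\sup_{m\ge n}\omega_m$. We may assume that $\bar\omega\le1$.

Both experiments are dominated and have standard Borel sample spaces. For such experiments, (1) equals the supremum, over finitely supported priors $\pi$ on $\Theta$, of
$$\inf_K\int\mathrm{TV}(KP_\mu,Q_\mu)\,\pi(d\mu)$$
[see Le Cam (1986), Chapter 2, or Torgersen (1991), Chapter 6]. It is thus enough to fix $\pi$ and bound these averaged deficiencies.

*Principal components.* Let $G$ be the span of the support of $\pi$. Choose its orthonormal basis so that $E_\pi\theta_j\theta_k=s_j\delta_{jk}$, with $s_j>0$.Because $\|\cdot\|_*^2$ is quadratic, $\sum_js_j\|\phi_j\|_*^2=nE_\pi\|\mu\|_*^2\le n$. Put $G_l=\operatorname{span}\{\phi_j:s_j>16^{-l}\}$. Summing a geometric series gives
$$\sum_{l\ge0}16^{-l}T(G_l)\le\tfrac{16}{15}\,n.\tag{5}$$

*Comparison given the design.* Append $\dim G$ zero rows to $\Phi$; this only adds observations of pure noise. Apply Lemma 3 and set $\rho^2=\sum_l16^{-l}d_l^2$. Let $\Phi'$ agree with $\Phi$ on $G_0$ and with $U$ on the orthogonal complement of $G_0$. Grouping the indices with $16^{-l}<s_j\le16^{1-l}$, we obtain
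$$E_\pi|(\Phi-\Phi')\theta|^2\le\sum_{l\ge1}16^{1-l}e_l^2\le576\rho^2.$$
The total variation distance between $N(a,I)$ and $N(a',I)$ is at most $|a-a'|/2$. Hence replacing $\Phi$ by $\Phi'$ costs at most $12\rho$ on average.

Also $\|\Phi'-U\|_F=e_0\le\rho$, so $\|\Phi'^T\Phi'-I\|_F\le3\rho$ when $\rho\le1$. By Lemma 2, both averaged deficiencies, given the design, are at most $1\wedge18\rho$.

*Averaging over the design.* Let $m_l=\lceil\max\{2^ln,T(G_l)\}\rceil$. Then $\gamma_{m_l}(G_l)\le\bar\omega$. Let $\Omega$ be the intersection of the events given by Lemma 1 for the pairs $(G_l,m_l)$. By (5),
$$\Pr(\Omega^c)\le\bar\omega,\qquad E[\rho^2;\Omega]\le\bar\omega\sum_l16^{-l}\frac{m_l}n\le\Big(\frac87+\frac{16}{15}+\frac{16}{15}\Big)\bar\omega\le4\bar\omega.$$
Therefore $E(1\wedge18\rho)\le\bar\omega+36\bar\omega^{1/2}\le37\bar\omega^{1/2}$. □

## 5. Proof of necessity

We construct two decision problems. The first detects directions in which the sample is more informative than white noise. The second detects a systematic loss of information.

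Let $\Lambda(t)=1/(1+e^{-t})$, and let $\mathscr Q$ be the set of matrices $Q\succeq0$ with $\|Q\|_F\le1$. For $Q\in\mathscr Q$ and symmetric $S$, put
$$\lambda_Q(S)=E\Lambda\big(\zeta^TQ^{1/2}(I+S)Q^{1/2}\zeta-\operatorname{tr}Q\big).$$

**LEMMA 4.** *There is an absolute constant $c>0$ such that, with either choice of signs,*
$$\pm\big[\lambda_Q(S)-\lambda_Q(0)\big]\ge c\,(1\wedge\operatorname{tr}QS_\pm)-(1\wedge\operatorname{tr}QS_\mp).$$

PROOF. Put $q=\zeta^TQ\zeta-\operatorname{tr}Q$ and $r_\pm=\zeta^TQ^{1/2}S_\pm Q^{1/2}\zeta$, so that $Er_\pm=\operatorname{tr}QS_\pm$. Then
$$\Lambda(q+r_+-r_-)-\Lambda(q)\ge\big[\Lambda(q+r_+)-\Lambda(q)\big]-(1\wedge r_-),$$
and the bracket is nonnegative. Since $Er_+^2\le3(Er_+)^2$, the Paley–Zygmund inequality gives $\Pr(r_+\ge Er_+/2)\ge1/12$. Since $Eq^2\le2$, we have $\Pr(|q|>7)<1/24$. With probability at least $1/24$, the bracket is therefore at least a constant times $1\wedge Er_+$. Take expectations. The other sign is treated in the same way. □

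The following lemma, proved in Section 7, lets us pass from the positive part of $\Gamma-I$ to the whole matrix.

**LEMMA 5.** *Let $v,v_1,v_2,\dots$ be i.i.d. bounded random vectors, and let $\nu$ be an independent Poisson variable with mean $n$. Set $F=\sum_{i\le\nu}v_iv_i^T-nEvv^T$. Then*
$$nE|v|^4=E\|F\|_F^2\le C\,E\|F_+\|_F^2,$$
*where $C$ is an absolute constant, independent of the dimension.*

PROOF OF THEOREM 2(i). Suppose that $\Delta_n\to0$, but that along a subsequence there are spaces $G$ with $T(G)\le n$ and $\gamma_n(G)\ge\epsilon$, where $0<\epsilon\le1$. All limits below are taken along this subsequence.

*A reduction.* Let $a(G)^2=n^{-1}E(\kappa\wedge2n)^2$. Adding one basis function $\phi_j$ increases $a$ by at most $\sqrt2$, because $n^{-1}E(\phi_j^2\wedge2n)^2\le2$. If $a(G)>3$, we can thus replace $G$ by a subspace with $1\le a\le3$. This preserves both $T(G)\le n$ and $\gamma_n(G)\ge\epsilon$. Hence we may assume that
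$$n^{-1}E(\kappa\wedge2n)^2\le9.\tag{6}$$

*The prior and the loss.* Fix $0<\tau\le1$, and let $\mu=n^{-1/2}\sum_j\theta_j\phi_j$ with $\theta\sim N(0,\tau I)$. Then $E\|\mu\|_*^2\le\tau$. The fourth moment of a seminorm of a centered Gaussian vector is at most an absolute constant times the square of its second moment [Ledoux and Talagrand (1991), Corollary 3.2]. Hence $\Pr(\mu\notin\Theta)\le C\tau^2$. For any loss with values in $[-1,1]$, the Bayes risks in the two experiments therefore differ by at most
$$2\Delta_n+C\tau^2.\tag{7}$$

Put $w=\tau/(1+\tau)$ and $R=\Gamma-I$. Both posterior distributions of $\theta$ are normal. The posterior covariance is $wI$ in $\mathscr W_n$ and $w(I+S)$ in $\mathscr R_n$, where $S=(I+wR)^{-1}-I$. Since $R\succeq-I$ and $w\le1/2$, inspection of the eigenvalues gives
$$S_+\succeq wR_-,\qquad S_-\preceq R_+,\qquad\|S_-\|_F\ge\tfrac w2\,(1\wedge\|R_+\|_F).\tag{8}$$

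An action is a pair $(b,Q)\in\mathbb R^N\times\mathscr Q$, and its loss is
$$\Lambda\big(w^{-1}(\theta-b)^TQ(\theta-b)-\operatorname{tr}Q\big)-\lambda_Q(0).$$
By Anderson's (1955) inequality, the posterior mean is an optimal $b$ for each $Q$. The resulting posterior loss is $\lambda_Q(S)-\lambda_Q(0)$ in $\mathscr R_n$. In $\mathscr W_n$ it is zero for every $Q$.

*First problem.* Let the statistician choose $Q$. In $\mathscr R_n$, take $Q=S_-/\|S_-\|_F$, or $Q=0$ if $S_-=0$. Then $\operatorname{tr}QS_+=0$, and Lemma 4, (7) and (8) give
$$cw\,E(1\wedge\|R_+\|_F)\le2\Delta_n+C\tau^2.$$
Let $n\to\infty$ and then $\tau\to0$. Since $w\ge\tau/2$, we conclude that
$$\|R_+\|_F\to0\quad\text{in probability}.\tag{9}$$

*Second problem.* Prescribe a nonrandom $Q=Q_n\in\mathscr Q$. Now Lemma 4, (7) and (8) give
$$cw\,E(1\wedge\operatorname{tr}Q_nR_-)\le E(1\wedge\|R_+\|_F)+2\Delta_n+C\tau^2.$$
Taking the same limits and using (9), we obtain
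$$\operatorname{tr}Q_nR\to0\quad\text{in probability, for every sequence }Q_n\in\mathscr Q.\tag{10}$$

*Points of high leverage.* If some $\kappa(X_i)>2n$, then $\Gamma$ has an eigenvalue greater than $2$. Thus (9) implies that $nP(\kappa>2n)\to0$. Put
$$V_i=n^{-1}\phi(X_i)\phi(X_i)^T1\{\kappa(X_i)\le2n\},\qquad F'=\sum_{i=1}^n(V_i-EV_i).$$
With probability tending to one, $R=F'-D_n$. We have $\|V_i\|_F\le2$ and, by (6), $nE\|V_1\|_F^2\le9$. Expanding the fourth power shows that $E\|F'\|_F^4$ is bounded.

Take $Q_n=D_n/\|D_n\|_F$ in (10), with $Q_n=0$ if $D_n=0$. Then $\operatorname{tr}Q_nF'-\|D_n\|_F\to0$ in probability. The variables $\operatorname{tr}Q_nF'$ are centered and uniformly integrable, so $\|D_n\|_F\to0$. The map $F\mapsto\|F_+\|_F$ is 1-Lipschitz. By (9) and uniform integrability, it follows that $E\|F'_+\|_F^2\to0$.

*Fluctuations.* Let $F=\sum_{i\le\nu}V_i-nEV_1$, with $\nu$ as in Lemma 5. We have $0\preceq nEV_1\preceq I$ and, by (6), $\operatorname{tr}(nEV_1)\le3n^{1/2}$. Consequently,
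$$E\|F-F'\|_F^2\le E|\nu-n|\;E\|V_1\|_F^2+n\|EV_1\|_F^2\le12n^{-1/2}.$$
Hence $E\|F_+\|_F^2\to0$, and Lemma 5 gives $nE\|V_1\|_F^2\to0$. Altogether,
$$\gamma_n(G)=nE\|V_1\|_F^2+4nP(\kappa>2n)+\|D_n\|_F^2\to0,$$
which is a contradiction. □

A linear space is the ball of the zero seminorm. Thus (i) ⇒ (ii) in Theorem 1 is a special case, and that theorem is now proved as well.

## 6. Unknown design density

The kernels behind Theorem 2 use $P$ and come from a minimax argument. At the price of a constant factor in the noise level, the projection estimate gives an explicit kernel that does not use the design density. We add noise to equalize a covariance, as in the classical comparison of linear normal experiments [Hansen and Torgersen (1974)].

Fix $L$ and $\mathscr S$, let $\Theta$ be given by (3) with $p>d/2$, and suppose that the design density lies between known positive constants $c_1$ and $c_2$. Let $G$ be the ANOVA space of Huang (1998), built from splines of fixed degree at least $p$ with $J$ equally spaced knots, where $J^d\asymp n/(\log n)^2$. Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of $L_2([0,1]^L,dx)$ whose first $N$ members span $G$. Write $\hat\beta$ for the least-squares coefficients, $\hat\Gamma$ for the empirical Gram matrix of these $N$ functions, and $u=2/c_1$.

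If $\hat\Gamma\succeq u^{-1}I$, define $(\tilde\beta_j)_{j\le N}$ by adding to $\hat\beta$ a conditionally independent centered normal vector with covariance $n^{-1}(uI-\hat\Gamma^{-1})$. Otherwise set these coordinates equal to zero. For $j>N$, draw $\tilde\beta_j$ independently from $N(0,u/n)$.

**THEOREM 5.** *Uniformly over $\mu\in\Theta$ and over such densities, the law of $(\tilde\beta_j)$ is at total variation distance $o(1)$ from the law of the coefficients of*
$$\mu(x)\,dx+(u/n)^{1/2}\,dW(x),\tag{11}$$
*where $dW$ is standard white noise on $[0,1]^L$.*

PROOF. We have $\sum_{j\le N}\psi_j^2\le CJ^d$ [Huang (1998), Lemma 1 and the proof of Theorem 2] and $E\hat\Gamma\succeq c_1I$. By the matrix Chernoff bound [Tropp (2012), Theorem 1.1], the relation $\hat\Gamma\succeq u^{-1}I$ fails with probability at most $N\exp(-cn/J^d)=o(1)$.

Let $\beta_j=\int\mu\psi_j$ and $r=\mu-\sum_{j\le N}\beta_j\psi_j$. Spline approximation gives $\int r^2\le CJ^{-2p}$. Given a design with $\hat\Gamma\succeq u^{-1}I$, the $\tilde\beta_j$ are independent normal variables with variance $u/n$. For $j\le N$, their biases are the least-squares coefficients of $r$, whose sum of squares is at most $un^{-1}\sum_ir(X_i)^2$. For $j>N$, the squared biases sum to $\int r^2$. The expected conditional distance is therefore at most $Cn^{1/2}J^{-p}=o(1)$. □

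Theorem 5 gives a way to use nonlinear wavelet methods in a functional ANOVA model with Gaussian errors. Integrating (11) over the variables outside $s$ gives a white noise observation, in $\#s$ variables, of $\bar\mu_s=\sum_{t\subset s}\mu_t$. Apply any thresholding rule to each of these observations, and recover the components from
$$\mu_s=\sum_{t\subset s}(-1)^{\#s-\#t}\bar\mu_t.$$
Rates in probability established for the rule in white noise of dimension at most $d$ then carry over to $\mu$ and to these components, by the triangle inequality. See Donoho, Johnstone, Kerkyacharian and Picard (1995) for such rules. Components in balls of the Besov spaces $B^\alpha_{r,q}$, with $1\le r,q\le\infty$ and $\alpha>d/\min(r,2)$, are covered, since these balls embed in Sobolev balls of some order $p>d/2$. This includes the spatially inhomogeneous case $r<2$ that was set aside in Huang (1998), Section 6.

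## 7. Two matrix lemmas

PROOF OF LEMMA 3. By polar decomposition, there is an isometry $V_l$ on $G_l$ with
$$\|\Phi_l-V_l\|_F=\|(\Phi_l^T\Phi_l)^{1/2}-I\|_F\le d_l.$$
Set $U=V_0$ on $G_0$. Suppose that $U$ has been defined on $G_{l-1}$, and call this restriction $U'$. Write $V'$ and $V''$ for the restrictions of $V_l$ to $G_{l-1}$ and to its orthogonal complement in $G_l$. Put
$$S=U'^TV''=(U'-V')^TV'',$$
so that $\|S\|_F\le\|U'-V'\|_F\le e_{l-1}+d_l$.

The map $K=V''-U'S$ has range orthogonal to that of $U'$, and $K^TK=I-S^TS$. Choose a polar factor $U''$ of $K$ that is an isometry into the orthogonal complement of the range of $U'$; the assumption on dimensions permits this. Then
$$\|U''-K\|_F^2=\|I-(I-S^TS)^{1/2}\|_F^2\le\|S\|_F^2.$$
By orthogonality, $\|U''-V''\|_F^2\le2\|S\|_F^2$. Extend $U$ by $U''$. The extension is an isometry on $G_l$, and
$$e_l\le d_l+\sqrt3\,(e_{l-1}+d_l)\le2e_{l-1}+3d_l.$$
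Multiply by $4^{-l}$ and take $\ell_2$ norms. Since the $e_l$ are bounded, this gives $\|(4^{-l}e_l)\|_{\ell_2}\le6\|(4^{-l}d_l)\|_{\ell_2}$. □

PROOF OF LEMMA 5. Let $\sigma$ be the nonnegative square root of $EF^2=nE|v|^2vv^T$, and put $\eta^2=E\|F_+\|_F^2$. Then $\|\sigma\|_F^2=E\|F\|_F^2=nE|v|^4$. We must show that $\|\sigma\|_F\le C\eta$.

*A third-moment bound for the negative part.* We use a mean value trace inequality in the manner of Mackey, Jordan, Chen, Farrell and Tropp (2014). Let $\tilde F=F+vv^T$, with $v$ independent of $F$. Let $(\lambda_j,x_j)$ and $(\tilde\lambda_k,y_k)$ be orthonormal eigensystems of $F$ and $\tilde F$. For any real function $h$,
$$v^T[h(F)-h(\tilde F)]v=\sum_{j,k}(x_j^Ty_k)^2(\tilde\lambda_k-\lambda_j)\big[h(\lambda_j)-h(\tilde\lambda_k)\big].$$
Taking $h(t)=t_-$ shows that $v^T\tilde F_-v\le v^TF_-v$. Now take $h(t)=t_-^2$. We have $|a_-^2-b_-^2|\le|a-b|(a_-+b_-)$ and $(\tilde\lambda_k-\lambda_j)x_j^Ty_k=(x_j^Tv)(v^Ty_k)$. Hence
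$$v^T(F_-^2-\tilde F_-^2)v\le|v|^2\,v^T(F_-+\tilde F_-)v\le2|v|^2\,v^TF_-v.$$
Mecke's formula for a Poisson sum states that
$$E\operatorname{tr}[Fh(F)]=nE\,v^T[h(\tilde F)-h(F)]v.$$
With $h(t)=t_-^2$, we obtain $E\operatorname{tr}F_-^3\le2E\operatorname{tr}(\sigma^2F_-)$. Hölder's inequality then gives $E\operatorname{tr}F_-^3\le3\operatorname{tr}\sigma^3$.

If $\Pi'$ is a spectral projection of $\sigma$, the same argument applies to the vectors $\Pi'v_i$. Their counterpart of $\sigma^2$ is at most $\sigma^2\Pi'$. Therefore
$$E\operatorname{tr}(\Pi'F\Pi')_-^3\le3\operatorname{tr}(\sigma^3\Pi').\tag{12}$$

*Counting negative eigenvalues.* Fix $t>0$. Let $P_t$ be the spectral projection of $F$ for $[-2t,-t]$, and let $n_t$ be the number of eigenvalues of $F$ greater than $t$. Let $\Pi_t$ be the spectral projection of $\sigma$ for $(t/128,\infty)$, and put $\Pi'_t=I-\Pi_t$.

In the range of $P_t$ there is a subspace of codimension at most $256\operatorname{tr}(P_t\Pi_t)$ on which $|\Pi_tx|\le|x|/16$. By imposing $n_t$ further linear conditions, we may also require $\Pi_tx$ to be orthogonal to the eigenvectors of $F$ with eigenvalues greater than $t$. Every remaining unit vector $x$ satisfies
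$$x^T\Pi_t'F\Pi_t'x=x^TFx-2(Fx)^T\Pi_tx+(\Pi_tx)^TF\,\Pi_tx\le-t+\frac t4+\frac t{256}\le-\frac t2.$$
The min–max principle now gives
$$\operatorname{tr}P_t\le256\operatorname{tr}(P_t\Pi_t)+n_t+8t^{-3}\operatorname{tr}(\Pi'_tF\Pi'_t)_-^3.\tag{13}$$

*Integrating over scales.* We have $t\Pi_t\preceq128\sigma$, together with the identities
$$\int_0^\infty tP_t\,dt=\tfrac38F_-^2,\qquad\int_0^\infty P_t\,dt=\tfrac12F_-,$$
$$\int_0^\infty tn_t\,dt=\tfrac12\|F_+\|_F^2,\qquad\int_0^\infty t^{-2}\operatorname{tr}(\sigma^3\Pi'_t)\,dt=\tfrac1{128}\|\sigma\|_F^2.$$
Multiply (13) by $t$, integrate, take expectations and use (12). The result is
$$\tfrac38\big(\|\sigma\|_F^2-\eta^2\big)\le2^{14}\,E\operatorname{tr}(\sigma F_-)+\tfrac12\eta^2+\tfrac3{16}\|\sigma\|_F^2.$$
Because $EF=0$ and $\sigma$ is nonrandom,
$$E\operatorname{tr}(\sigma F_-)=E\operatorname{tr}(\sigma F_+)\le\|\sigma\|_F\,\eta.$$
Since $\eta\le\|\sigma\|_F$, we conclude that $\tfrac3{16}\|\sigma\|_F\le(2^{14}+1)\eta$. □
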